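# The sample complexity of learning Fourier phases: from white inputs to power-law spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier phases carry higher-order statistics of an image, and they are hard to learn when the amplitudes are flat. Ricci, Merger and Goldt found that a power-law spectrum speeds up this learning even when it says nothing about the label, and asked for the statistical and algorithmic thresholds of their data model. We study these thresholds for all rotation-equivariant learners, which include fully connected networks of any depth trained by gradient descent. Up to logarithms, we show that $n$ samples confine the $k$-th mode of a power law to $k^2/n$ dimensions, and that what remains is at least as hard as the white problem in that dimension. Suppose the phases first appear in moments of order $s$. The statistical threshold is then $n\approx k$, and a polynomial-time algorithm succeeds at $n\approx k^{2s/(s+2)}$, which is $k^{4/3}$ in the original model. An average-case reduction shows that this exponent is optimal under the standard hardness conjecture for white inputs. Low-degree polynomials miss this speed-up: we prove that they need $k^{s/2-o(1)}$ samples.

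## 1 Introduction

Theory and practice disagree about how hard it is to learn higher-order statistics. For white inputs in dimension $N$, known efficient algorithms need about $N^{s/2}$ samples to find a direction that first shows up in moments of order $s$. Networks trained on images pick up such statistics quickly.

Ricci, Merger and Goldt [1] isolated one possible reason. In their Fourier data model, two classes of inputs share a circulant covariance and differ only in the phase of one mode, with $s=4$. For a flat spectrum, they show that online stochastic gradient descent (SGD) needs about $N^3$ samples. In their experiments a power-law spectrum shortens training considerably, although it is the same in both classes. Their explanation is a conjecture about SGD on a surrogate spectrum with finitely many large eigenvalues. They leave open the information-theoretic threshold and the thresholds of more general algorithms, such as low-degree polynomials.

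Here we keep the whole power law. How much can amplitudes that carry no label information help with the phases? Which feature of the spectrum is responsible?

Our **first main contribution** is to determine the sample exponents for a mode of rank $k$ (Section 3). Up to subpolynomial factors, they are as follows.

| Learner | Flat spectrum | Power-law spectrum (this work) |
|---|---|---|
| Unlimited time | $N$ | $k$ |
| Polynomial time | $N^{s/2}$ | $k^{2s/(s+2)}$ |
| Low-degree polynomial tests | $N^{s/2}$ | at least $k^{s/2}$ |

In the middle row, the lower bound for a flat spectrum is a standard conjecture, and we derive the power-law lower bound from it. All our other results are unconditional.

The exponent $2s/(s+2)$ improves on both obvious strategies. Keeping the top $O(k)$ principal components and treating them as white costs $k^{s/2}$ samples. Isolating the $k$-th eigenvector by PCA costs $k^2$. For the model of [1] both give $k^2$, whereas $k^{4/3}$ suffices. Our **further main contributions** are:

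- We show that a narrow band of about $k^2/n$ sample eigenvectors captures the relevant mode, and we build the algorithm on this fact (Section 4.1).
- We prove that $n$ samples cannot distinguish a power law from a spectrum with an exactly flat step of about $k^2/n$ modes. This reduces the white problem to the power-law problem, for every learner and every non-Gaussian law (Section 4.2).
- We prove that polynomials of degree $k^{\Omega(1)}$ fail at sample sizes where our algorithm succeeds (Section 5).

The main technical step is the construction of the flat step. We grow it one eigenvalue at a time. The part already built hides the next modification, and it can hide larger modifications as it widens.

### Further related works

**Non-Gaussian directions in white noise.** The white problem is non-Gaussian component analysis. Evidence for its hardness comes from statistical queries [2], low-degree polynomials [3, 4] and sum-of-squares [5]. Spectral methods attain $N^{s/2}$ [3]. The second stage of our algorithm is a tensor unfolding [6], in a form close to the U-statistic of [7].

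**Learning with anisotropic inputs.** Earlier analyses explain a speed-up by a large variance along the target, or by a small effective dimension [8, 9, 10]. Our mechanism uses the *differences* between neighbouring variances, and it operates even when all variances are of the same order.

**Eigenvectors and eigenvalues.** The accuracy of PCA under polynomial decay is studied in [11, 12, 13], and we borrow from [11, 12] the idea of weighting the sampling error by the spectral gaps. Moment matching is an established tool for spectrum estimation and its lower bounds [14, 15, 16]. Those lower bounds are free to design both spectra. Here one spectrum is prescribed, and the other must have a large multiplicity at a prescribed point.

**Limits of the low-degree method.** Buhai et al. [17] constructed rotation-invariant matrix ensembles on which an eigenvalue test beats low-degree polynomials; see also [18, 19]. We find a failure of this kind in a learning model that was introduced for other reasons.

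## 2 The Fourier data model with a power-law spectrum

### 2.1 The inputs

Let $\Sigma$ have orthonormal eigenvectors $e_1,\dots,e_N$ and positive eigenvalues $\lambda_1,\dots,\lambda_N$, in no particular order. For translation-invariant inputs, the $e_j$ form the real Fourier basis. An input is

$$x=\sum_{j=1}^N\sqrt{\lambda_j}\,z_j\,e_j. \tag{1}$$

Under the **baseline distribution** $\mathbb P_0$, the $z_j$ are independent standard Gaussians. Under the **planted distribution** $\mathbb P$, the vector $(z_1,\dots,z_r)$ has a fixed law $\nu$, and the other $z_j$ remain independent standard Gaussians. We call the first $r$ eigenvectors and eigenvalues *marked*. They span the *phase subspace* $V$, with projector $\Pi_V$. The learner receives $n$ labelled inputs from each class.

**Assumption A (phases).** The law $\nu$ has a density $\ell\in L^{1+\tau}$ with respect to $\mathcal N(0,I_r)$, for some $\tau\in(0,1]$. The lowest order at which its moments differ from the Gaussian ones is $s\ge3$.

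The model of [1] has $r=2$, a Rayleigh amplitude, and the phase $\psi=\varphi+\varepsilon\sin\varphi+U$. Here $\varphi$ is uniform and $U$ is an independent uniform multiple of $\pi/2$. The zeros of $1+\varepsilon\cos\varphi$ have order at most two, so the density of $\psi$ has singularities no worse than $|\psi-\psi_0|^{-2/3}$. Also $\mathbb Ee^{ij\psi}=0$ for $j=1,2,3$, while $\mathbb Ee^{4i\psi}$ is the Bessel value $J_4(4\varepsilon)$. Assumption A therefore holds with $s=4$ whenever $J_4(4\varepsilon)\ne0$.

Phase coupling between modes is covered too. Give three distinct frequencies with $f_1+f_2=f_3$ a joint phase density proportional to $1+\cos(\varphi_1+\varphi_2-\varphi_3)$. This law is strictly stationary and has $r=6$ and $s=3$.

All limits are taken as $k\to\infty$, where $k$ is the order of magnitude of the rank of the marked eigenvalues.

**Assumption B (amplitudes).** There is a constant $A\ge2$ such that the marked eigenvalues lie in $[1/A,1]$ and:

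1. For each marked $\lambda$, every subinterval of $[\lambda(1-1/A),\lambda(1+1/A)]$ of length $\lambda h$, with $h\ge A/k$, contains between $kh/A$ and $Akh$ eigenvalues.
2. $\sum_j\min(1,\lambda_j)\le Ak\log k$.

Suppose frequency $f$ has variance $(k/f)^a$, and the marked frequencies lie between $k$ and $\min(O(k),N/4)$. Assumption B then holds for $a>1$ with any $N$, for $a=1$ with $N\le k^{O(1)}$, and for every $a>0$ with $N=O(k)$.

### 2.2 The learners

A learner maps the data to a unit vector $\hat w$. It achieves **weak recovery** if $\|\Pi_V\hat w\|$ exceeds a positive constant with probability tending to one. It achieves **strong recovery** if $\|\Pi_V\hat w\|\to1$ in probability. **Detection** means telling the model, $H_1$, from the hypothesis $H_0$ that both classes follow $\mathbb P_0$, with vanishing error.

A learner that is given the Fourier basis can test the modes one by one. The networks analysed in [1] are not given it. They are *rotation-equivariant*: rotating all inputs rotates the law of the output. This holds for the first-layer weights of any fully connected network with rotation-invariant initialisation, trained by gradient descent or SGD with any loss and any number of epochs [20, 21].

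An equivariant learner performs identically in every basis, and any learner becomes equivariant if it first applies a random rotation. We therefore **take $(e_j)$ to be Haar distributed and allow arbitrary learners**. In our lower bounds the learner may know $\nu$, the spectrum and the marked eigenvalues. Our algorithms do not need to know which eigenvalues are marked.

### 2.3 The white model

Group the marked indices by eigenvalue into sets $I_1,\dots,I_b$, a partition that we keep fixed. The *white model of size $m$* is model (1) with identity covariance on $\bigoplus_l\mathbb R^{m+|I_l|}$. The vectors $(e_j)_{j\in I_l}$ form a uniformly random orthonormal frame in block $l$, independently across blocks. For a single mode there is one block, and this is the isotropic model of [1] in dimension $m+2$.

**Hypothesis W.** For no $\epsilon>0$ does a polynomial-time algorithm achieve weak recovery in the white model of size $m$ from $n\le m^{s/2-\epsilon}$ samples.

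For one block, this is the standard hardness conjecture for non-Gaussian component analysis [2–5]. We use it only in part (c) of the next theorem.

## 3 Sample complexities for power-law inputs

**Theorem 1.** *Under Assumptions A and B:*

**(a)** *If $n\ll k/\log^8k$, then $\|\Pi_V\hat w\|\to0$ in probability for every learner. If $n\gg k\log^3k$, some learner achieves strong recovery.*

**(b)** *If $n\gg k^{2s/(s+2)}\log^5k$, a polynomial-time algorithm achieves strong recovery and detection.*

**(c)** *Suppose the model is defined for all large $k$, with $N\le k^{O(1)}$ and a spectrum computable in polynomial time. Under Hypothesis W, for no $\epsilon>0$ does a polynomial-time learner achieve weak recovery from $n\le k^{2s/(s+2)-\epsilon}$ samples.*

*Sketch of the proof.* The variances of $m$ consecutive modes near rank $k$ differ by a relative amount $m/k$. The sample covariance of these modes has relative error $\sqrt{m/n}$. The two are equal at

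$$m=k^2/n. \tag{2}$$

Section 4 shows that the learner can discard the modes outside this window and faces a white problem inside it. That problem needs $n\approx m$ samples with unlimited time, and $n\approx m^{s/2}$ in polynomial time. Substituting (2) gives $k$ and $k^{2s/(s+2)}$. Full proofs are in Appendices C and D. ∎

The exponents do not depend on the decay rate $a$. The theorem even applies to the spectrum $1-f/N$ with a marked frequency near $N/4$. This covariance has condition number at most two, yet for $s=4$ the cost falls from $N^2$ to $N^{4/3}$. Whitening the inputs with the true covariance would destroy this gain.

For the model of [1], a budget of $N^{1+o(1)}$ samples thus gives efficient access to the phases of modes up to rank $N^{3/4+o(1)}$. Under Hypothesis W, it gives no more.

**Remark (two-dimensional images).** For $s\le4$, the proofs use Assumption B(1) only with $h\ge k^{-0.68}$. The number of $f\in\mathbb Z^2$ with $|f|^2\le x$ is $\pi x+O(x^{0.315})$ [22]. So for $s\le4$, Theorem 1 also holds for square images with $k^{O(1)}$ pixels and spectrum $(k/|f|^2)^a$, $a\ge1$. The marked frequencies must satisfy $k\le|f|^2=O(k)$, with $|f|$ at most a quarter of the side length.

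## 4 A power-law spectrum leaves a white problem in dimension $k^2/n$

### 4.1 The amplitudes locate the mode up to $k^2/n$ directions

Let $\hat\Sigma$ be the sample covariance of $n$ baseline inputs, and put $m=\lceil4Ak^2\log^2k/n\rceil$. List the eigenvectors of $\hat\Sigma$ with eigenvalues in $(0,2]$, in decreasing order. A *run* consists of $m$ consecutive members of this list, or fewer if the list ends. A *candidate* is the projector onto the span of $r$ runs, with repetitions allowed. There are at most $n^r$ candidates, each of rank at most $rm$.

**Proposition 2.** *Let $k\log^3k\le n\le k^2$. With probability $1-o(1)$, every candidate satisfies $\|\Pi\Sigma\Pi\|\le4$, and some candidate satisfies $\|(I-\Pi)\Pi_V\|=o(1)$.*

The algorithm tests each candidate on fresh data. Take $2n$ independent pairs $x^\mu\sim\mathbb P$, $\tilde x^\mu\sim\mathbb P_0$, and form

$$\zeta_\mu=\Pi(x^\mu+i\tilde x^\mu),\qquad M_\Pi=\frac1{n^2}\sum_{\mu\le n<\mu'}(\zeta_{\mu'}^*\zeta_\mu)^{s-1}\,\zeta_\mu\zeta_{\mu'}^*. \tag{3}$$

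It maximises $\operatorname{Re}(w^\top M_\Pi w)$ over candidates $\Pi$ and real unit vectors $w$ in their range, and returns the maximiser. This takes one symmetric eigenvalue problem per candidate. The factor $i$ cancels the Gaussian part of the $s$-th moment exactly, so no whitening is needed.

### 4.2 The remaining problem is as hard as the white one

Let $S$ multiply each block of the white model by the square root of the corresponding marked eigenvalue.

**Theorem 3 (reduction from white inputs).** *Under Assumption B there is $c>0$ with the following property. Let $n\ge k$ and*

$$\log k\le m\le\frac{c\,k^2}{n\log^8k}.$$

*There is a diagonal covariance $\Xi$, not depending on $\nu$, such that the following holds for every law $\nu$. Draw inputs $\xi^\mu$ from the white model of size $m$, with $n$ in each class. Independently draw $g^\mu\sim\mathcal N(0,\Xi)$ and one Haar matrix $O\in O(N)$, and set*

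$$x^\mu=O\,(S\xi^\mu\oplus g^\mu). \tag{4}$$

*Then the joint law of these inputs and the rotated marked vectors is within total variation distance $2r/k$ of their joint law in model (1).*

*Sketch of the proof.* We need a flat step of $m$ eigenvalues at each marked value $\lambda$. Take $q\asymp\log k$ roughly equispaced eigenvalues around $\lambda$, and view them as the roots of a polynomial. Shift its constant term until $\lambda$ is a root. All roots stay real, and their first $q-1$ power sums do not change.

If the step already has width $p$, this move is statistically invisible as long as the $q$ eigenvalues lie within relative distance about $\sqrt{p/n}$ of $\lambda$. That range holds about $k\sqrt{p/n}$ eigenvalues, of which about $p$ have been used. The supply lasts until $p\approx k^2/n$. The full proof is in Appendix B. ∎

## 5 Low-degree polynomials miss the speed-up

The usual evidence for hardness is that no low-degree polynomial $f$ has $|\mathbb E_{H_1}f-\mathbb E_{H_0}f|$ large compared with its standard deviation under $H_0$ [23]. Applied directly to power-law inputs, this criterion predicts the wrong exponent.

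**Theorem 4.** *Under Assumptions A and B there are $c,C>0$ such that, for $1\le D\le ck^{1/4}$, every polynomial $f$ of degree at most $D$ in the inputs satisfies*

$$|\mathbb E_{H_1}f-\mathbb E_{H_0}f|^2\le\Big(e^{Cn(D^4/k)^{s/2}}-1\Big)\operatorname{Var}_{H_0}f.$$

For $n\le k^{s/2-\epsilon}$, the factor on the right vanishes up to degree $k^{\epsilon/(3s)}$. Yet our algorithm detects the phases at $n\approx k^{2s/(s+2)}$, which is polynomially smaller than $k^{s/2}$ for every $s\ge3$.

*Sketch of the proof.* The mean and variance of $f$ depend on the unmarked spectrum only through its first $D$ power sums. We can create a step of width $k/D^3$ without changing these sums, however large $n$ is. See Appendix C. ∎

The correct exponent reappears if the statistic may depend arbitrarily on the baseline class, as the entries of (3) do.

**Proposition 5.** *Under Assumptions A and B, let $k\le n\le k^{2s/(s+2)-\epsilon}$. There are laws $H_0',H_1'$ within total variation distance $2r/k$ of $H_0,H_1$ with the following property. Let $f\in L^2(H_0')$ be a polynomial of degree at most $k^\epsilon$ in the planted class, whose coefficients are arbitrary functions of the baseline class. Then $|\mathbb E_{H_1'}f-\mathbb E_{H_0'}f|^2\le o(1)\operatorname{Var}_{H_0'}f$, uniformly in $f$.*

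## 6 Conclusions and future perspectives

In the Fourier data model, the phase information sits on eigenvectors of the covariance. A sloped spectrum separates these from most other directions, to a resolution of $k^2/n$ modes. This explains how amplitudes can help without being discriminative. It also bounds the gap between statistical and efficient learning by a square, whatever the order $s$.

Three questions remain open. Our optimal algorithm is spectral, and we do not know whether SGD on a standard network attains its exponent; the SGD conjectures of [1] are not settled here. Our lower bounds do not cover convolutional networks or Adam, which are not rotation-equivariant. Finally, natural images are non-Gaussian in many modes at once, whereas we keep $r$ fixed.

## A Preliminaries

Constants $c,C$ depend only on $A$, $r$ and $\nu$, and may change from line to line. In Appendix B they do not depend on $\nu$. We assume throughout that $k$ is large. We write $a\ll b$ for $a=o(b)$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We use four standard facts.

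**(F1) Sample covariances** [24]. The sample covariance of $n$ independent $\mathcal N(0,\Gamma)$ vectors satisfies
$$\mathbb E\|\hat\Gamma-\Gamma\|\le C\Big(\sqrt{\|\Gamma\|\operatorname{tr}\Gamma/n}+\operatorname{tr}\Gamma/n\Big).$$

**(F2) Sums of random matrices** ([25, Theorem I] and [26, Theorem 6.20]). Let $X=\sum_\mu X_\mu$ be a sum of independent centred complex $d\times d'$ matrices. Put $v=\max(\|\mathbb EXX^*\|,\|\mathbb EX^*X\|)$ and $X_{\max}=\max_\mu\|X_\mu\|$. For $t\ge2$,
$$\mathbb E\|X\|\le C\sqrt{v\log(d+d')}+C\log(d+d')\,\|X_{\max}\|_{L^2},$$
$$\big\|\,\|X\|\,\big\|_{L^t}\le Ct\big(\mathbb E\|X\|+\|X_{\max}\|_{L^t}\big).$$

**(F3) Gaussian polynomials** [27]. A real polynomial $f$ of degree $j$ in Gaussian variables satisfies $\|f\|_{L^t}\le(t-1)^{j/2}\|f\|_{L^2}$ for $t\ge2$. Let $g,g'$ be jointly Gaussian standard vectors with cross-covariance $R$. If $f$ is a combination of Hermite polynomials of degree exactly $j$, then $|\mathbb Ef(g)f(g')|\le\|R\|^j\|f\|_{L^2}^2$.

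**(F4) The sphere.** Let $\omega$ be a coordinate of a uniform unit vector in $\mathbb R^d$. The even moments of $\sqrt d\,\omega$ are at most those of a standard Gaussian. Hence $\mathbb Ee^{d\omega^2/4}\le\sqrt2$ and $P(|\omega|\ge t)\le2e^{-dt^2/2}$, and $\|\omega\|_{L^D}\le\sqrt{D/d}$ for integers $D\ge1$.

## B Flattening the spectrum

For a list $\Lambda$ of positive numbers, let $\mathbb G_n(\Lambda)$ be the law of $n$ vectors drawn as follows. First draw one Haar matrix $O$, and then draw the vectors independently from $\mathcal N(0,O\operatorname{diag}(\Lambda)O^\top)$.

Appending independent Gaussian coordinates and rotating again turns $\mathbb G_n(\Lambda)$ into $\mathbb G_n(\Lambda\cup\Lambda_0)$. Therefore

$$\operatorname{TV}\big(\mathbb G_n(\Lambda\cup\Lambda_0),\mathbb G_n(\Lambda'\cup\Lambda_0)\big)\le\operatorname{TV}\big(\mathbb G_n(\Lambda),\mathbb G_n(\Lambda')\big). \tag{5}$$

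**Lemma B.1 (moving one point to zero).** *Let $q=2Q+1\ge3$ and $t>0$. For integers $|i|\le Q$, let $\mathcal J_i\subset[-t,t]$ be the interval with centre $2ti/q$ and length $t/(2q^2)$. Suppose $\theta_i\in\mathcal J_i$ for all $i$. Then there is $\theta'\in[-t,t]^q$ with one entry equal to zero such that $\sum_i(\theta_i')^j=\sum_i\theta_i^j$ for $1\le j<q$.*

*Proof.* Rescale so that $t=q/2$. Then $|\theta_i-i|\le\rho:=1/(8q)$. The polynomial $F(x)=\prod_i(x-\theta_i)$ alternates in sign at the $q+1$ half-integers in $[-t,t]$.

At such a point $x$ we have $|x-\theta_i|\ge(1-2\rho)|x-i|$, and each positive half-integer occurs at most twice among the distances $|x-i|$. By Wallis' product,

$$|F(x)|\ge(1-2\rho)^q\,(Q+\tfrac12)\prod_{i=1}^Q(i-\tfrac12)^2=(1-2\rho)^q\,\frac{(Q!)^2}2\prod_{i=1}^Q\Big(1-\frac1{4i^2}\Big)\ge\frac{3(Q!)^2}{4\pi}.$$

On the other hand, $|F(0)|\le\rho(1+\rho)^q(Q!)^2<(Q!)^2/20$. So $F-F(0)$ alternates in sign at the same points, and it has $q$ real roots in $[-t,t]$. Let $\theta'$ be these roots; one of them is zero. The two polynomials differ only in their constant term, so Newton's identities give equal power sums up to order $q-1$. ∎

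**Lemma B.2 (a step hides the move).** *Let $p\ge0$ and $t\le1/4$ satisfy $16nq^2t^2\le p+q$. Let $\theta,\theta'\in[-t,t]^q$ have equal power sums up to order $q-1$. Let $\Lambda$ consist of the numbers $1+\theta_i$ and $p$ copies of $1$, and define $\Lambda'$ from $\theta'$ in the same way. Then*
$$\operatorname{TV}(\mathbb G_n(\Lambda),\mathbb G_n(\Lambda'))\le2^{1-q}.$$

*Proof.* We use the second-moment computation familiar from spiked Wishart models [28]. Put $d=p+q$, and define the $d\times d$ matrices $\Theta=\operatorname{diag}(\theta,0)$ and $\Theta'=\operatorname{diag}(\theta',0)$.

For a symmetric matrix $B$ with $\|B\|\le1/4$, let $L_B$ be the density of $\mathcal N(0,I+B)^{\otimes n}$ with respect to $\mathcal N(0,I)^{\otimes n}$. Under the latter law, a Gaussian integral gives $\mathbb E\,L_BL_{B'}=\det(I-BB')^{-n/2}$. For complex $|u|\le4$, define the analytic functions

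$$\Phi_{\Theta,\Theta'}(u)=\mathbb E_O\exp\Big(\frac n2\sum_{j\ge1}\frac{u^j}j\operatorname{tr}(\Theta O\Theta'O^\top)^j\Big),\qquad\Psi=\Phi_{\Theta,\Theta}-2\Phi_{\Theta,\Theta'}+\Phi_{\Theta',\Theta'}.$$

Then $\Psi(1)$ is the squared $L^2$ distance between the densities of $\mathbb G_n(\Lambda)$ and $\mathbb G_n(\Lambda')$. Hence $\operatorname{TV}\le\frac12\sqrt{\Psi(1)}$.

The coefficient of $u^j$ in $\Phi_{\Theta,\Theta'}$ is a polynomial of degree $j$ in each of $\theta$ and $\theta'$. By Haar invariance it is symmetric in each, so it depends only on their first $j$ power sums. Thus $\Psi$ has a zero of order at least $q$ at the origin.

Let $U$ be the upper-left $q\times q$ block of $O$. The matrix $\operatorname{diag}(\theta)U\operatorname{diag}(\theta')U^\top$ has operator norm at most $t^2$ and nuclear norm at most $t^2\|U\|_F^2$. Hence $|\operatorname{tr}(\Theta O\Theta'O^\top)^j|\le t^{2j}\|U\|_F^2$. For $|u|\le4$, the exponent in $\Phi$ therefore has modulus at most

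$$4nt^2\|U\|_F^2\le\frac1{q^2}\sum_{i,j\le q}\frac d4\,U_{ij}^2.$$

Jensen's inequality over the $q^2$ entries, followed by (F4), gives $|\Phi|\le\sqrt2$ for each of the three terms. So $|\Psi|\le4\sqrt2$ on this disc. The maximum principle applied to $\Psi(u)/u^q$ gives $\Psi(1)\le4\sqrt2\cdot4^{-q}$, which proves the claim. ∎

From now on, $\Lambda$ is the list of unmarked eigenvalues.

**Proposition B.3 (growing the step).** *Under Assumption B there is $c>0$ such that the following holds for odd $q\ge3$ and $m\ge1$. In each case below there is a positive list $\Lambda'$, of the same length as $\Lambda$, that contains $m$ copies of each distinct marked eigenvalue and has the stated property.*

1. *If $n\ge k$ and $m+q\le ck^2/(nq^8)$, then $\operatorname{TV}(\mathbb G_n(\Lambda),\mathbb G_n(\Lambda'))\le rm\,2^{1-q}$.*
2. *If $m\le ck/q^3$, then $\Lambda$ and $\Lambda'$ have equal power sums up to order $q-1$.*

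*Proof.* We proceed in rounds $p=0,\dots,m-1$, with scales $t_p$ specified below. In each round we make one move for each distinct marked value $\lambda$.

A move takes the intervals $\mathcal J_i$ of Lemma B.1 with $t=t_p$. From each interval $\lambda(1+\mathcal J_i)$, it selects an original unmarked eigenvalue $\lambda(1+\theta_i)$ that no earlier move has used. It replaces these $q$ numbers by $\lambda(1+\theta_i')$. One of the new numbers equals $\lambda$ and joins the step at $\lambda$. The others are never touched again.

During round $p$, at most $r+rq(p+1)$ original eigenvalues are marked or used. The move is possible if each interval contains more original eigenvalues than that.

*Case 1.* Take $t_p=\sqrt{(p+q)/n}\,/(4q)$. Since $n\ge k$, we have $t_p\le\sqrt c\le\min(1/A,1/4)$ for small $c$. The intervals have relative length $h=t_p/(2q^2)$, and

$$kh=\frac{k}{8q^3}\sqrt{\frac{p+q}n}\ge\frac{q(p+q)}{8\sqrt c}.$$

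For small $c$, Assumption B(1) applies and gives more than $r+rq(p+1)$ eigenvalues in each interval.

Now apply Lemma B.2, rescaled by $\lambda$, to the $q$ selected eigenvalues together with the $p$ already on the step. By (5), the move changes the law of the whole list by at most $2^{1-q}$ in total variation. There are at most $rm$ moves.

*Case 2.* Take $t_p=1/A$, so that $kh=k/(2Aq^2)\ge qm/(2Ac)$. For small $c$, each interval contains more than $r+rqm$ eigenvalues. Every move preserves the power sums up to order $q-1$, by Lemma B.1 and the binomial formula. ∎

**Proof of Theorem 3.** Rotating the last $N-r$ columns of a Haar matrix among themselves changes neither its law nor its first $r$ columns. So model (1) can be generated as

$$x^\mu=O\Big((\sqrt{\lambda_j}\,z_j^\mu)_{j\le r}\oplus G^\mu\Big),\qquad(G^\mu)_{\mu\le2n}\sim\mathbb G_{2n}(\Lambda). \tag{6}$$

Here $O$, the marked coordinates and $G$ are independent, and the marked vectors are the first $r$ columns of $O$.

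Let $q$ be the least odd integer with $q\ge2\log_2k$. Since $m\ge\log k$, we have $m+q\le Cm$. So Proposition B.3(1) applies with $2n$ samples if the constant in the theorem is small enough. As $m\le k$, replacing $\Lambda$ by $\Lambda'$ in (6) changes the joint law of the inputs and $O$ by at most $rm2^{1-q}\le2r/k$.

Let $\Xi$ consist of the entries of $\Lambda'$ outside the steps. The random frames of the white model come from Haar rotations within its blocks. These commute with $S$ and are absorbed by $O$. Hence (4) produces exactly model (1) with unmarked spectrum $\Lambda'$. ∎

## C Lower bounds for learning the phases

By Theorem 3, a learner for model (1) gives a learner for the white model. Apply (4), run the learner, undo $O$, and project the output onto the white coordinates. The resulting vector has norm at most one. The law of its overlap with the phase subspace is within $2r/k$ of the original law.

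**Proof of the lower bound in Theorem 1(a).** Use Theorem 3 with $k$ samples per class and $m=\lfloor ck/\log^8k\rfloor$. The map (4) acts on each input separately, so we may keep only $n$ inputs per class. It remains to treat the white model with $n=o(m)$.

Consider the reference law under which all inputs are standard Gaussian and independent of the marked vectors. By (F4), the event $\|\Pi_V\hat w\|\ge\epsilon$ has reference probability at most $2re^{-m\epsilon^2/(2r)}$. The true law has a density with respect to the reference law, with $L^{1+\tau}$ norm $\|\ell\|_{L^{1+\tau}}^n$. By Hölder's inequality, the true probability is at most

$$\|\ell\|_{L^{1+\tau}}^n\big(2re^{-m\epsilon^2/(2r)}\big)^{\tau/(1+\tau)}\longrightarrow0.\qquad∎$$

**Proof of Theorem 1(c).** Suppose a polynomial-time learner achieves weak recovery from $n=\lfloor k^\beta\rfloor$ samples, with $\beta<2s/(s+2)$. We may assume $\beta\ge1$, since extra samples can be ignored. Fix $\beta'$ with $\beta<\beta'<2s/(s+2)$.

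Given a white instance of size $m$, put $k=\lceil m^{1/(2-\beta')}\rceil$. For large $m$, Theorem 3 applies and yields weak recovery in the white model from $n\le m^{\beta'/(2-\beta')}$ samples. Normalising the output can only increase its overlap.

The reduction runs in polynomial time. Computing $\Xi$ requires the roots of at most $rm$ polynomials of degree $q$, and inverse-polynomial relative accuracy suffices by Pinsker's inequality. Since $\beta'/(2-\beta')<s/2$, this contradicts Hypothesis W. ∎

The next lemma is the usual low-degree bound for white inputs [3, 23]. We include its proof to cover several blocks and densities outside $L^2$.

**Lemma C.1.** *In the white model of size $m$, let $f\in L^2(H_0)$ be a polynomial of degree at most $D\le cm$ in the planted class. Its coefficients may depend on the baseline class and on independent randomness. Then*
$$|\mathbb E_{H_1}f-\mathbb E_{H_0}f|^2\le\big(e^{Cn(D/m)^{s/2}}-1\big)\operatorname{Var}_{H_0}f.$$

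*Proof.* The baseline class and the extra randomness are independent of the planted class, and have the same law under both hypotheses. By conditioning on them and using Jensen's inequality, we may assume that the coefficients are fixed.

Let $\ell_j$ be the Hermite component of $\ell$ of degree $j$. Then $\ell_0=1$, and $\ell_j=0$ for $0<j<s$. By Hölder's inequality and (F3),
$$\|\ell_j\|_{L^2}^2=\mathbb E[\ell\,\ell_j]\le\|\ell\|_{L^{1+\tau}}\,\tau^{-j/2}\|\ell_j\|_{L^2}.$$
Hence $\|\ell_j\|_{L^2}^2\le C^j$.

Let $F$ be the matrix whose columns are the marked vectors. Then $\mathbb E_{H_1}f=\mathbb E_{H_0}[f\mathcal L]$, where
$$\mathcal L=\mathbb E_F\sum_{j_1+\dots+j_n\le D}\ \prod_{\mu=1}^n\ell_{j_\mu}(F^\top\xi^\mu).$$
As $\mathbb E_{H_0}\mathcal L=1$, Cauchy–Schwarz bounds the left side of the claim by $(\mathbb E_{H_0}\mathcal L^2-1)\operatorname{Var}_{H_0}f$.

Let $F'$ be an independent copy of $F$, and put $\gamma=r^2\sqrt{D/m}$. Each entry of $F^\top F'$ is either zero or distributed as a coordinate of a uniform unit vector in dimension at least $m$. So (F4) gives $\mathbb E\|F^\top F'\|^j\le\gamma^j$ for $j\le D$. By Hermite orthogonality and (F3),

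$$\mathbb E_{H_0}\mathcal L^2\le\sum_{j_1+\dots+j_n\le D}\ \prod_\mu\|\ell_{j_\mu}\|_{L^2}^2\,\gamma^{j_\mu}\le\Big(1+\sum_{j\ge s}(C\gamma)^j\Big)^n\le e^{2n(C\gamma)^s}.$$

The last step uses $C\gamma\le1/2$, which holds for small $c$. ∎

**Proof of Theorem 4.** Take an odd $q\in\{D+1,D+2\}$. Apply Proposition B.3(2) with the largest allowed $m$, so that $m\asymp k/D^3$.

By Wick's formula and Haar invariance, the expectation under $\mathbb G_{2n}(\Lambda)$ of a polynomial of degree at most $2D$ is a symmetric polynomial of degree at most $D$ in $\Lambda$. It is therefore the same for $\Lambda'$. Condition on $O$ and the marked coordinates in (6). It follows that the mean and variance of $f$, under either hypothesis, do not change when $\Lambda'$ replaces $\Lambda$.

The model with $\Lambda'$ is generated exactly by (4). Given $O$ and the $g^\mu$, the statistic $f$ is a polynomial of degree at most $D$ in the white inputs. Lemma C.1 applies with $D/m\le CD^4/k$. ∎

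**Proof of Proposition 5.** Let $H_0',H_1'$ be the laws produced by (4), with $m=\lfloor ck^2/(n\log^8k)\rfloor$. Theorem 3 gives the total variation bounds, since $H_0$ is the model with Gaussian $\nu$. Lemma C.1 applies to $f$, and for $D\le k^\epsilon$,
$$n(D/m)^{s/2}\le Cn^{1+s/2}k^{-s}(D\log^8k)^{s/2}\le Ck^{-\epsilon}\log^{4s}k\longrightarrow0.\qquad∎$$

## D Learning the phases in a band of sample eigenvectors

### D.1 Proof of Proposition 2

Put $\eta=k\log^2k/n$, so that $\log^2k/k\le\eta\le1/\log k$. Fix a marked eigenvalue $\lambda$ and set

$$\omega=\lambda(1+i\eta),\qquad R=\big((\Sigma-\lambda)^2+\lambda^2\eta^2\big)^{1/2},\qquad E=R^{-1/2}(\hat\Sigma-\Sigma)R^{-1/2}.$$

*The weighted error is small.* The matrix $E$ is the sampling error for the covariance $\Gamma=R^{-1}\Sigma$, and $\|\Gamma\|\le1+1/\eta$. We bound $\operatorname{tr}\Gamma$ in three parts.

- Each eigenvalue with $|\lambda_j/\lambda-1|>1/A$ contributes at most $C\min(1,\lambda_j)$. By Assumption B(2), these contributions sum to at most $Ck\log k$.
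- At most $Ck\eta$ eigenvalues lie within relative distance $\eta$ of $\lambda$, and each contributes at most $C/\eta$.
- The rest fall into $O(\log k)$ dyadic shells. The shell at relative distance $2^j\eta$ holds at most $Ck2^j\eta$ eigenvalues, each contributing at most $C/(2^j\eta)$.

Hence $\operatorname{tr}\Gamma\le Ck\log k$, and (F1) gives $\mathbb E\|E\|\le C/\sqrt{\log k}$. With probability $1-o(1)$, we thus have $\|E\|\le\delta:=(\log k)^{-1/4}\le1/4$ for all marked $\lambda$. On this event,

$$\Sigma-\delta R\preceq\hat\Sigma\preceq\Sigma+\delta R. \tag{7}$$

*Candidates have bounded variance.* Since $R\preceq\Sigma+2I$, inequality (7) gives $(1-\delta)\Sigma\preceq\hat\Sigma+2\delta I$. Every candidate has $\|\Pi\hat\Sigma\Pi\|\le2$, so $\|\Pi\Sigma\Pi\|\le4$.

*The band is narrow.* Let $\mathcal B=[\lambda(1-\eta),\lambda(1+\eta)]$. If $|\lambda_j-\lambda|>2\lambda\eta$, the corresponding eigenvalue $R_j$ of $R$ is at most $2|\lambda_j-\lambda|$. Both numbers $\lambda_j\pm\delta R_j$ then lie outside $\mathcal B$, on the same side as $\lambda_j$.

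By (7) and monotonicity of eigenvalues, the number of eigenvalues of $\hat\Sigma$ in $\mathcal B$ is at most
$$\#\{j:|\lambda_j-\lambda|\le2\lambda\eta\}\le4Ak\eta\le m.$$
Their eigenvectors therefore lie in one run. Let $\Pi_{\mathcal B}$ be the projector onto their span.

*The band captures the mode.* The matrix $W=R^{-1}(\Sigma-\omega)$ is unitary, and
$$(\hat\Sigma-\omega)^{-1}=R^{-1/2}(W+E)^{-1}R^{-1/2},\qquad\|(W+E)^{-1}-W^{-1}\|\le2\delta.$$

Let $e$ be a marked eigenvector with eigenvalue $\lambda$. Then $Re=\lambda\eta\,e$ and $W^{-1}e=ie$. In terms of the eigenpairs $(\hat\lambda_j,\hat e_j)$ of $\hat\Sigma$, we obtain

$$1-2\delta\le\lambda\eta\operatorname{Im}\big[e^\top(\hat\Sigma-\omega)^{-1}e\big]=\sum_j\frac{\lambda^2\eta^2\,(e\cdot\hat e_j)^2}{(\hat\lambda_j-\lambda)^2+\lambda^2\eta^2}\le1-\tfrac12\|(I-\Pi_{\mathcal B})e\|^2.$$

Thus $\|(I-\Pi_{\mathcal B})e\|^2\le4\delta$. A candidate that contains these runs for all marked eigenvalues satisfies $\|(I-\Pi)\Pi_V\|^2\le4r\delta$. ∎

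### D.2 The phase tensor

Condition on the eigenbasis, and on a first batch of inputs for which Proposition 2 holds. Define
$$\kappa=\mathbb E_{\mathbb P}x^{\otimes s}-\mathbb E_{\mathbb P_0}x^{\otimes s}.$$
The moments of $\nu$ below order $s$ are Gaussian, so $\kappa\in V^{\otimes s}$. The marked eigenvalues lie in $[1/A,1]$, so $c\le\|\kappa\|_F\le C$. Let $K$ be $\kappa$ viewed as an $N\times N^{s-1}$ matrix. It has rank at most $r$, so $c\le\|K\|\le C$.

Fix a candidate $\Pi$ of rank $d$, and work in an orthonormal basis of its range. Let $\zeta=\Pi(x+i\tilde x)$, with independent $x\sim\mathbb P$ and $\tilde x\sim\mathbb P_0$.

**Lemma D.1.** *We have $\mathbb E\zeta^{\otimes s}=\Pi^{\otimes s}\kappa$. For every complex tensor $T$ and every $t\ge2$,*
$$\|\langle T,\zeta^{\otimes s}\rangle\|_{L^t}\le Ct^{s/2}\|T\|_F.$$

*Proof.* Suppose first that $x\sim\mathbb P_0$. Then $\zeta=(\Pi\Sigma\Pi)^{1/2}(g+ig')$, with $g,g'$ independent standard Gaussian vectors. Circular symmetry gives $\mathbb E\zeta^{\otimes s}=0$. Wick's formula and $\|\Pi\Sigma\Pi\|\le4$ give $\mathbb E|\langle T,\zeta^{\otimes s}\rangle|^2\le8^ss!\,\|T\|_F^2$.

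Passing to $x\sim\mathbb P$ changes only the expectation of the term of degree $s$ in $x$. This proves the first claim.

For the second, Hölder's inequality bounds the $L^t$ norm under $\mathbb P\otimes\mathbb P_0$ by $\|\ell\|_{L^{1+\tau}}^{1/t}$ times the Gaussian $L^{t(1+1/\tau)}$ norm. Apply (F3) to the real and imaginary parts. ∎

Let $Y=\zeta(\zeta^{\otimes(s-1)})^\top$, a $d\times d^{s-1}$ matrix. Its mean is $K_\Pi=\Pi K\Pi^{\otimes(s-1)}$. Let $\Delta$ be the average of $n$ independent copies of $Y-K_\Pi$.

**Lemma D.2.** *Let $d\le n$, and let $B$ be a fixed $d'\times d^{s-1}$ matrix with $d\le d'\le d^{s-1}$. With probability at least $1-n^{-2r}$,*
$$\|\Delta B^*\|\le L\,\|B\|\sqrt{d'/n},\qquad L=C\log^{2+s/2}n.$$

*Proof.* Normalise $\|B\|=1$ and put $Z=(Y-K_\Pi)B^*$. For unit vectors $v,v'$, Lemma D.1 gives $\|v^*Zv'\|_{L^t}\le Ct^{s/2}$. Summing over basis vectors,
$$\|\mathbb EZZ^*\|\le Cd',\qquad\|\mathbb EZ^*Z\|\le Cd,\qquad\big\|\,\|Z\|_F\big\|_{L^t}\le Ct^{s/2}\sqrt{dd'}.$$

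Take $t=2r\log n$. As $n^{1/t}\le2$, the last bound also holds for the maximum of $n$ copies of $\|Z\|_F$. By (F2) and $d\le n$,
$$\big\|\,\|\Delta B^*\|\,\big\|_{L^t}\le Ct\Big(\sqrt{\frac{d'\log n}n}+\frac{t^{s/2}\sqrt{dd'}\,\log n}n\Big)\le C\log^{2+s/2}n\,\sqrt{\frac{d'}n}.$$
By Markov's inequality, $\|\Delta B^*\|$ exceeds $e$ times this bound with probability at most $e^{-t}=n^{-2r}$. ∎

### D.3 Proof of Theorem 1(b)

Use batches of size $n=\lceil k^{2s/(s+2)}\log^5k\rceil$. The algorithm needs at most $3n$ inputs per class. Proposition 2 applies, and every candidate has rank $d\le Ck^2\log^2k/n\le n$.

The matrix in (3) factorises as $M_\Pi=(K_\Pi+\Delta_1)(K_\Pi+\Delta_2)^*$, where $\Delta_1,\Delta_2$ are independent copies of $\Delta$. Hence
$$M_\Pi-K_\Pi K_\Pi^\top=\Delta_1(K_\Pi+\Delta_2)^*+K_\Pi\Delta_2^*.$$

Apply Lemma D.2 to $\Delta_2$, once with $B=I$ and once with $B=K_\Pi$. Then apply it to $\Delta_1$, conditionally on $\Delta_2$, with $B=K_\Pi+\Delta_2$. By a union bound, with probability $1-o(1)$ all candidates satisfy

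$$\|M_\Pi-K_\Pi K_\Pi^\top\|\le CL\sqrt{d/n}+L^2d^{s/2}/n=o(1). \tag{8}$$

Indeed, the first term is polynomially small. The second is at most $Ck^sn^{-1-s/2}\log^{2s+4}k\le C(\log k)^{-1-s/2}$.

The good candidate of Proposition 2 has $\|K_\Pi-K\|=o(1)$. By (8), the maximum found by the algorithm is at least $\|K\|^2-o(1)$. Conversely, for any candidate and any real unit vector $w$ in its range,
$$\operatorname{Re}(w^\top M_\Pi w)\le\|K^\top w\|^2+o(1)\le\|K\|^2\|\Pi_Vw\|^2+o(1).$$
As $\|K\|\ge c$, the maximiser satisfies $\|\Pi_V\hat w\|\to1$ in probability.

Under $H_0$, estimate (8) holds with $K=0$, so the maximum is $o(1)$. Comparing the maximum with a small constant achieves detection. ∎

### D.4 Proof of the upper bound in Theorem 1(a)

Use batches of size $n=\lceil k\log^3k\rceil$, so that every candidate has rank $d\le Ck/\log k$. Put $\epsilon=1/\log k$, and take an $\epsilon$-net of the unit sphere in the range of each candidate. The union $\mathcal M$ of these nets has at most $n^r(3/\epsilon)^{Ck/\log k}=e^{o(k)}$ points.

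For $w\in\mathcal M$, Lemma D.1 shows that $\operatorname{Re}\big[(w\cdot(x+i\tilde x))^s\big]$ has mean $\kappa(w):=\langle\kappa,w^{\otimes s}\rangle$ and bounded variance. Split $n$ fresh pairs into $\lfloor cn\epsilon^2\rfloor$ equal groups, and let $\hat\kappa(w)$ be the median of the group means. By Chebyshev's and Hoeffding's inequalities, $|\hat\kappa(w)-\kappa(w)|\le\epsilon$ except with probability $e^{-ck\log k}$. With probability $1-o(1)$, this holds throughout $\mathcal M$.

Return a maximiser $\hat w$ of $|\hat\kappa|$ on $\mathcal M$. Put $\kappa_*=\max_{\|w\|=1}|\kappa(w)|$. This maximum is attained in $V$, and $\kappa_*\ge c$ because $\kappa$ is a symmetric tensor on an $r$-dimensional space with $\|\kappa\|_F\ge c$.

By Proposition 2, some point of $\mathcal M$ lies within $o(1)$ of a maximiser of $|\kappa|$. Therefore
$$\kappa_*-o(1)\le|\kappa(\hat w)|\le\kappa_*\|\Pi_V\hat w\|^s,$$
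and $\|\Pi_V\hat w\|\to1$ in probability. ∎
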